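# Near-Optimal Dynamic Penalties for the ePBS Free Option under Single Crossing

Claude

*Autonomous unpublished manuscript*

## Abstract

Under enshrined Proposer–Builder Separation (ePBS), a builder can abandon a committed block after watching the market move. Mazorra, Öz, Schlegel and Wu deter this with a penalty that adapts to one bit of feedback per slot. If the exercise probability is Lipschitz and strongly decreasing in the penalty, their rule has cost regret and constraint violation $O(T^{3/4}\sqrt{P+\log T})$ over $T$ slots. Here $P$ is one plus the total variation of the optimal penalties. We show that both slope conditions can fail in their own Gaussian trading example, where their rule then has linear violation.

We remove both conditions. We assume only that a known penalty deters all exercise and that the exercise probability crosses its fixed target once. Given $T$ and a bound $P$, a deterministic mechanism has regret and violation $O(T^{2/3}P^{1/3}\log T)$, and its realized exercise rate never exceeds the target. For $P\ge2$ this is optimal up to the logarithm. If $P$ is unknown, the mechanism attains $\tilde O(\varepsilon T+P/\varepsilon^2)$ for any chosen $\varepsilon\gtrsim T^{-1/2}$, and this trade-off is tight up to logarithms wherever it is sublinear. Consequently, under single crossing alone, no mechanism attains the minimax rate for all $P$ at once.

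## 1 Introduction

The ePBS design (EIP-7732) leaves several seconds between a builder's commitment to a block and the deadline for delivering its data. A builder whose trades lose value in that time can withhold the data and leave the slot empty. Mazorra, Öz, Schlegel and Wu [1] quantify this *free option* and propose to charge for its use. The protocol would like to post the smallest penalty that holds the exercise probability to a target $\alpha$. That penalty moves with the market, and the protocol sees only whether each slot was missed.

The rule in [1] is online gradient descent (OGD). Its analysis bounds the slope of the exercise probability from above and from below. However, builders choose their trades in response to the penalty. At a critical penalty they may stop speculating altogether, so that the exercise probability jumps and is flat afterwards.

In this paper, we study the problem under a *single-crossing* condition with a known maximal penalty (cf. Section 2). We give a mechanism for a known horizon (cf. Section 3) and prove lower bounds (cf. Section 4). Our contributions are the following:

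1. In the Gaussian example of [1] with no initial price gap, both slope conditions can fail. OGD then has linear violation in a stationary market.
2. Under single crossing, we bound regret and violation even if the shape of the exercise probability changes arbitrarily in every slot. Only the movement of the crossing point enters the bounds.
3. For $\alpha<1/2$ and a known path-length bound $2\le P\le\alpha T$, we determine the minimax rate in $T$, $P$ and $\alpha$ up to one factor $\log T$. The long-run violation falls from $O(\sqrt T)$ to zero.
4. We determine the price of not knowing $P$, up to logarithms. It is polynomial under single crossing and disappears under the slope conditions.

| Result | Assumption | Knows $P$ | Regret and violation | Long-run violation |
|---|---|---|---|---|
| OGD [1] | slope conditions | no | $T^{3/4}P^{1/2}$ | $\sqrt T$ |
| Proposition 3 | single crossing | yes | $T^{2/3}P^{1/3}$ | $0$ |
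| Proposition 3 | single crossing | no | $\varepsilon T+P/\varepsilon^2$ | $0$ |
| Proposition 5 | slope conditions | no | $T^{2/3}P^{1/3}$ | $0$ |

*Table 1: Rates for fixed $\alpha$, without logarithms. Unlike OGD, our mechanisms take the horizon and the maximal penalty as inputs.*

### 1.1 Background and Related Work

**Dynamic penalties.** The model and the performance measures come from [1], and [2] proposes an implementation. The OGD update is also the update of adaptive conformal inference [3]. In that literature, Liang, Ren and Chen [4] obtain minimax rates for per-round coverage error under drift. They observe full scores and measure the drift of the whole distribution.

**Tracking.** The exponents $T^{2/3}P^{1/3}$ are familiar from non-stationary optimization [5]. For strongly convex losses, Baby and Wang [6] obtain dynamic regret $\tilde O(T^{1/3}P^{2/3})$, which corresponds to these exponents for absolute error. Our contribution is to reach them without curvature or continuity. Noisy search for a fixed root needs little regularity [7, 8]. Paes Leme et al. [9] track a moving value, but with noiseless comparisons.

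**Constrained learning.** Aggarwal [10] shows that, with noisy adversarial constraints, regret and per-round violation cannot in general both be sublinear. Stradi et al. [11] obtain positive results when the constraint means stay close to a fixed vector. Yeh et al. [12] allow monotone discontinuous constraints, but observe the whole constraint function. All three use a fixed comparator.

**Techniques.** Geometric grids of step sizes are standard and are usually combined by an experts algorithm [13]. We combine them by taking a minimum. Our test extends interval scans [14, 4] to ranges of penalties and is analyzed by chaining. The fallback to a safe action follows conservative bandits [15]. The lower bounds use batching as in [5]. One of them adapts the indistinguishable mixture of [10] to a path-length budget, through the belief splitting of Aumann and Maschler [16].

## 2 The Dynamic Penalty Problem

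**Model.** Fix $\alpha\in(0,1)$ and $T\ge2$, and normalize the maximal penalty to $1$. In round $t$ the protocol posts $p_t\in[0,1]$. An adversary, who may see the history and $p_t$, chooses an *exercise curve* $q_t:[0,1]\to[0,1]$. The protocol then observes only $y_t\sim\mathrm{Bernoulli}(q_t(p_t))$.

**Assumptions.** Our standing assumption is single crossing.

> **(S)** $q_t(1)=0$, and there is a *threshold* $p_t^\star\in[0,1]$ such that $q_t(p)\le\alpha$ if and only if $p\ge p_t^\star$.

Every non-increasing, right-continuous curve with $q_t(1)=0$ satisfies (S). The analysis in [1] also hides $p_t$ from the adversary and imposes the slope conditions, called (A4) there.

> **(R)** There are $\beta_0,\beta_1>0$ with $\beta_0(p'-p)\le q_t(p)-q_t(p')\le\beta_1(p'-p)$ for all $t$ and all $p\le p'$.

**Performance.** The cost regret, constraint violation and path length are
$$R_T=\sum_{t=1}^T(p_t-p_t^\star),\qquad C_T=\sum_{t=1}^T[q_t(p_t)-\alpha]_+,\qquad P_T^\star=1+\sum_{t=2}^T|p_t^\star-p_{t-1}^\star|.$$
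The long-run violation is $LC_T=[\sum_t(y_t-\alpha)]_+$. Our upper bounds hold for the larger regret $R_T^+=\sum_t[p_t-p_t^\star]_+$, and our lower bounds hold for $R_T$.

The rule of [1] is $p_1=0$ and $p_{t+1}=[p_t+(y_t-\alpha)/\sqrt t\,]_+$, where penalties above $1$ also deter all exercise. Under (R), [1] bounds $E[R_T]$ and $E[C_T]$ by $O(T^{3/4}\sqrt{P_T^\star+\log T})$, and $E[LC_T]$ by $O(\sqrt T)$.

### 2.1 Exercise Curves of a Strategic Builder

Consider the Gaussian example of [1], with quadratic trading cost and no initial price gap. Given atomic MEV $\mu\ge0$, liquidity $L$, volatility $\sigma$ and penalty $p$, the builder chooses a position $u$ to maximize
$$E\max\{-p,\ \mu+\sigma Zu-u^2/L\},\qquad Z\sim N(0,1).$$
Ties are broken towards less exercise.

**Proposition 1.** *Let $\alpha<1/2$ and suppose that $p^\circ=L\sigma^2/(2\pi)-\mu\in(0,1)$. The exercise probability is at least $1/2$ for $p<p^\circ$ and is zero for $p\ge p^\circ$. If this market is repeated in every round, then (S) holds with $P_T^\star=1$, but OGD has*
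$$E[C_T]\ge\frac{1-2\alpha}{1+2\alpha}\Big(\alpha T-2\sqrt T-(p^\circ)^{-2}\Big).$$

All proofs are in the appendices. This curve violates both inequalities in (R), so there is no contradiction with [1]. Averaging over random market states can smooth the jump, but the trading model does not guarantee it.

## 3 The Ceiling Mechanism

Without (R), two difficulties arise.

First, evidence is one-sided. Frequent exercise shows that the penalty is too low, whereas exercise at rate about $\alpha$ is consistent with any threshold. The protocol must keep retrying low penalties without forgetting what it has learned. We therefore maintain one *ceiling* per scale and follow the lowest. Coarse ceilings fall quickly, and fine ceilings limit the overshoot on the way back up.

Second, violations can be concealed. If the posted penalty is constant, the threshold can oscillate around it at almost no cost in path length, so that safe and unsafe rounds average to $\alpha$. We therefore sweep the penalty through a narrow window and test every part of that window.

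**Algorithm.** Let $\omega_t$ be the fractional part of $t\sqrt2$. A *rectangle* is a set of rounds $Q=\{t\in I:\omega_t\in W\}$, where $I$ and $W$ are intervals. Define
$$\hat e(Q)=\sum_{t\in Q}(y_t-\alpha),\qquad \Lambda=\ln(2T^5),\qquad \tau(m)=2\big(\sqrt{\alpha\Lambda m}+\Lambda\big).$$

> **Algorithm 1: Ceiling mechanism**
>
> **Input:** target $\alpha$, horizon $T$, period length $n$, width $\rho=2^{-J}$ with integer $J\ge0$.
>
> Set $\Delta_j=2^j\rho$ and $h_j=0$ for $j=0,\dots,J$. In each round $t$:
>
> 1. **Post.** Let $x_t=\min_jh_j$. Post $p_t=\min\{1,x_t+\rho\omega_t\}$ and observe $y_t$.
> 2. **Alarm.** If a rectangle $Q$ within the current phase has $\hat e(Q)>2\tau(|Q|)$, take the first $j$ with $h_j=x_t$ and set $h_j\leftarrow h_j+\Delta_j$.
> 3. **Decay.** If $n$ divides $t$, set $h_j\leftarrow[h_j-\Delta_j]_+$ for every $j$.
>
> A new *phase* begins after each round with an alarm or a decay. A new *period* begins after each round with a decay.

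The mechanism is deterministic and examines $O(n^3)$ new rectangles per round. Our main result follows. In Propositions 2–4, all implied constants are absolute.

**Proposition 2.** *Assume (S), and let $\Lambda^2/\alpha\le n\le T$ and $\rho\ge\Lambda/(\alpha T)$. With probability at least $1-1/T$, Algorithm 1 satisfies*
$$R_T^+\le4\rho T+(J+1)\,n\,(P_T^\star-1),\qquad C_T=O\left(\Lambda T\sqrt{\frac\alpha n}+\Lambda^{3/2}\sqrt{\frac{\alpha TP_T^\star}{\rho}}\right).$$

The bounds involve the realized path length, which is not an input. The exceptional event adds at most $1$ to the expectation of either quantity.

**A hard liveness guarantee.** We can add a *guard*. Whenever $1+\sum_{s<t}y_s>\alpha t$, the protocol posts $p_t=1$ and pauses Algorithm 1, including its clock.

**Proposition 3.** *Assume (S). For every $\varepsilon\ge(\alpha T)^{-1/2}$ there is a deterministic mechanism such that $\sum_{s\le t}y_s\le\alpha t$ for all $t$ almost surely and, with probability at least $1-1/T$,*
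$$R_T^++\frac{C_T}{\alpha}=O\left(\Big(\varepsilon T+\frac{P_T^\star}{\alpha\varepsilon^2}\Big)\log T\right).$$
*In particular, if $P_T^\star\le P\le\alpha T$ for a known $P$, then $\varepsilon=(P/(\alpha T))^{1/3}$ gives*
$$E\Big[R_T^++\frac{C_T}\alpha\Big]=O\big(T^{2/3}(P/\alpha)^{1/3}\log T\big),\qquad LC_T=0.$$

**Remark.** Fix $\alpha$. The last bound is sublinear for $P=o(T/\log^3T)$, whereas the bound of [1] needs $P=o(\sqrt T)$. If nothing is known about the path length, $\varepsilon=(\alpha T)^{-1/4}$ gives $\tilde O(T^{3/4}+P_T^\star\sqrt T)$. Up to logarithms, this is at least as good as the bound of [1] wherever that bound is sublinear, and it does not need (R). At $P_T^\star=T^{1/4}$ the exponent falls from $7/8$ to $3/4$.

## 4 Limits of Dynamic Penalties

Call an environment *static* if it is a fixed sequence of non-increasing curves that satisfy (S) with a common threshold.

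**Proposition 4.** *There is $c>0$ such that the following holds for $\alpha<1/2$, $P\ge2$ and every mechanism, even a randomized one that knows $P$.*

*(a) Let $0<C_0\le\alpha T/40$. If $E[C_T]\le C_0$ in all static environments, then some fixed sequence of curves gives*
$$E[R_T]\ge c\min\{T,\ \alpha T^2P/C_0^2\}.$$

*(b) Let $0<R_0\le T/8$. If $E[R_T]\le R_0$ in all static environments, then some adversary that sees only past rounds gives*
$$E[C_T]\ge c\min\{\alpha T,\ T\sqrt{\alpha P/R_0}\}.$$

*(c) If $P\le\alpha T$, then some fixed sequence satisfying (R) with $\beta_0=\alpha$ and $\beta_1=2\alpha$ gives*
$$\max\{E[R_T],\,E[C_T]/\alpha\}\ge c\,T^{2/3}(P/\alpha)^{1/3}.$$

*In each case the curves are non-increasing, satisfy (S), and have $P_T^\star\le P$.*

Part (c) shows that Proposition 3 is minimax optimal up to one logarithm when $P$ is known.

Parts (a) and (b) account for the two path-length terms in Proposition 2. For $n\le\rho T$, its static guarantees are $R_0\approx\rho T$ and $C_0\approx T\sqrt{\alpha/n}$, up to logarithms. When these lie in the stated ranges, any mechanism with the same guarantees must incur regret $nP$ and violation $\sqrt{\alpha TP/\rho}$ in the worst case, up to logarithms and the caps $T$ and $\alpha T$. Similarly, part (a) with $C_0=\alpha\varepsilon T$ and $\varepsilon\le1/40$ forces regret $c\min\{T,P/(\alpha\varepsilon^2)\}$, matching Proposition 3.

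### 4.1 Adapting to the Path Length

Fix $\alpha<1/2$, and suppose that a mechanism has violation $\tilde O(T^{2/3})$ in static environments. By part (a), its worst-case regret at $P=T^{1/3}$ is $\tilde\Omega(T)$, although the minimax rate there is $\tilde\Theta(T^{7/9})$. Hence, under (S) alone, no mechanism is minimax optimal for all $P$.

The slope conditions remove this obstacle. The next rate is to be expected from [6]. We include it to establish the separation and to compare with [1] under (R).

**Proposition 5.** *Assume (S) and (R). A variant of the guarded mechanism, which knows none of $P_T^\star,\beta_0,\beta_1$, has $LC_T=0$ and, with probability at least $1-1/T$,*
$$R_T^++C_T=\tilde O\big(T^{2/3}(P_T^\star)^{1/3}\big).$$
*The implied constant depends on $\alpha,\beta_0,\beta_1$.*

## 5 Conclusion

A protocol can track the right penalty even when builders respond to it discontinuously or not at all. Given the horizon, the maximal penalty and a bound on the path length, single crossing yields the same minimax exponents as the slope conditions. Without such a bound, the designer must trade accuracy in calm markets against responsiveness in volatile ones.

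Our results are worst-case guarantees, and a logarithmic gap remains. We have not optimized constants or running time, and we have not tested the mechanism on historical blocks. For targets as small as $\alpha=0.1\%$, the regret bounds are informative only over very long horizons.

## Appendix A: Proof of Proposition 1

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. By symmetry take $u\ge0$. Among exercise events of probability $\xi=\Phi(z)\in(0,1)$, the best is $\{Z<z\}$. It pays $(1-\xi)(\mu-u^2/L)+\sigma u\phi(z)-\xi p$. Maximizing over $u$ gives
$$\mu+\xi\Big(\frac{L\sigma^2}4g(z)-\mu-p\Big),\qquad g(z)=\frac{\phi(z)^2}{\Phi(z)(1-\Phi(z))}.$$

Comparing the Gaussian measure of the square $[-|z|,|z|]^2$ with that of its circumscribed disc gives $(2\Phi(z)-1)^2\le1-e^{-z^2}$. Equivalently, $g(z)\le2/\pi=g(0)$. So the best payoff at exercise probability $\xi$ is at most $\mu+\xi(p^\circ-p)$. This also holds at $\xi\in\{0,1\}$, and equality holds at $\xi\in\{0,1/2\}$. If $p\ge p^\circ$, then $\xi=0$ is optimal. If $p<p^\circ$, then $\xi=1/2$ beats every smaller $\xi$.

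Let $q$ be the resulting curve. The OGD iterates stay in $[0,2]$, so summation by parts gives $\sum_t\sqrt t\,(p_{t+1}-p_t)\ge-2\sqrt T$. The projection adds at most $\alpha$ to the $t$-th term. For $t>(p^\circ)^{-2}$ it acts only if $p_t<p^\circ$, in which case $q(p_t)\ge1/2$. Hence
$$\sqrt t\,(p_{t+1}-p_t)\le y_t-\alpha+2\alpha q(p_t)+\mathbf 1\{t\le(p^\circ)^{-2}\}.$$
Summing and taking expectations gives $(1+2\alpha)E\sum_tq(p_t)\ge\alpha T-2\sqrt T-(p^\circ)^{-2}$. Finally, $[q-\alpha]_+\ge(1-2\alpha)q$ for $q\in\{0\}\cup[1/2,1]$. ∎

## Appendix B: Proofs for the Ceiling Mechanism

Write $P=P_T^\star$ and $V_t=\sum_{s=2}^t|p_s^\star-p_{s-1}^\star|$. Let $I_1,\dots,I_N$ be the periods and let $K$ be the number of phases. The base $x_t$ is constant within a phase. Put
$$e(Q)=\sum_{t\in Q}(q_t(p_t)-\alpha),\qquad G=\sqrt{\alpha\Lambda TK}+\Lambda K.$$
By Cauchy–Schwarz, any family of at most $k$ rectangles of total size at most $m$ satisfies
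$$\sum_Q\tau(|Q|)\le2\big(\sqrt{\alpha\Lambda km}+\Lambda k\big).\tag{1}$$
The four lemmas below do not depend on when the decays occur.

**Lemma 1.** $K\le(J+2)N+2/\rho$.

*Proof.* Each $h_j$ is a multiple of $\Delta_j$, and so is $1$. A phase with base $1$ has no exercise and hence no alarm. Thus $h_j\le1$ throughout, and $\sum_jh_j/\Delta_j\le2/\rho$. This sum starts at zero, gains $1$ at each alarm, and loses at most $J+1$ at each decay. So there are at most $(J+1)N+2/\rho$ alarms. Every phase ends with an alarm or is the last of its period. ∎

**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-1/T$ on which every nonempty rectangle $Q$ satisfies the following, with $\tau=\tau(|Q|)$.*

*(i) If $\hat e(Q)>2\tau$, then $e(Q)>\frac23\tau$. If $\hat e(Q)\le3\tau$, then $e(Q)\le8\tau$. Both implications also hold for the pair $(-\hat e,-e)$.*

*(ii) If $Q$ lies within a phase, then $\hat e(Q)\le3\tau$ and $e(Q)\le8\tau$.*

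*Proof.* Rectangles are deterministic sets. Each is determined by its first and last rounds and by its rounds of smallest and largest $\omega_t$. So there are at most $T^4$ of them.

Fix $Q$, and let $m=|Q|$ and $\bar q=\alpha m+e(Q)$. A Bernoulli variable $y$ with mean $q$ has $E\exp(\lambda y)\le\exp(q(\lambda+\lambda^2))$ for $|\lambda|\le1$. By iterated conditioning, $\exp(\lambda(\hat e-e)-\lambda^2\bar q)$ has expectation at most $1$. Apply Markov's inequality at $\pm\lambda$, where $\lambda=\min\{1/2,\sqrt{\Lambda/(\alpha m)}\}$. Except with probability $2\exp(-\Lambda)$,
$$|\hat e-e|\le\lambda\bar q+\Lambda/\lambda\le|e|/2+\tau.$$
A union bound gives $\mathcal E$, and (i) follows by rearranging.

For (ii), delete the last round of the phase from $Q$. What remains is empty or is a rectangle that raised no alarm. Hence $\hat e(Q)\le2\tau+1\le3\tau$, and (i) applies. ∎

**Lemma 3.** *Let $\zeta_k=\max_{t\in I_k}[p_t-p_t^\star]_+$. On $\mathcal E$,*
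$$\sum_{k=1}^N\zeta_k\le2\rho N+(J+1)(P-1).$$

*Proof.* Let $M_k=\max_{I_k}p_t^\star$ and $v_k=M_k-\min_{I_k}p_t^\star$. Both $\sum_kv_k$ and $\sum_{k\ge2}|M_k-M_{k-1}|$ are at most $P-1$.

By Lemma 2(i), a rectangle that raises an alarm in period $k$ has $e(Q)>0$. By (S), it contains a round with $p_s<p_s^\star$. So the base at that alarm is below $M_k$.

Fix $j$, and let $H_k$ be the value of $h_j$ at the end of period $k$, before any decay. This is its largest value in that period. Any raise leaves $h_j$ below $M_k+\Delta_j$. Therefore $H_1\le M_1+\Delta_j$ and
$$H_k\le\max\{H_{k-1}-\Delta_j,\ M_k+\Delta_j\}.$$
Let $F_k=[H_k-M_k-\Delta_j]_+$. Then $F_1=0$ and
$$F_k\le F_{k-1}+|M_k-M_{k-1}|-\Delta_j\mathbf 1\{F_k>0\}.$$
Summing over $k$ gives $\Delta_j\cdot\#\{k:F_k>0\}\le P-1$.

Now let $z_k=\max_{I_k}[x_t-M_k]_+\le1$. Since $x_t\le h_j$, the inequality $z_k>\Delta_j$ implies $F_k>0$. Moreover,
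$$z_k\le\rho+\sum_{j<J}\Delta_j\mathbf 1\{z_k>\Delta_j\}.$$
Hence $\sum_kz_k\le\rho N+J(P-1)$. The lemma follows from $\zeta_k\le\rho+z_k+v_k$. ∎

**Lemma 4.** *On $\mathcal E$, $C_T=O\big(G+\Lambda^{3/2}\sqrt{\alpha TP/\rho}\big)$.*

*Proof.* Put $D=P/\rho$ and $S=\sqrt{\alpha\Lambda TD}$. If $\alpha T\le\Lambda D$, apply Lemma 2(ii) and (1) to whole phases. This gives $C_T\le\sum_tq_t(p_t)\le\alpha T+16G\le S+16G$.

Otherwise choose the integer $d\ge0$ with $2^d\le\sqrt{\alpha T/(\Lambda D)}<2^{d+1}$. Then
$$d\le\Lambda,\qquad \Lambda2^dD\le S,\qquad \alpha2^{-d}T\le2S.\tag{2}$$
Discard the phases with base $1$, which have no violation. In every other phase $p_t=x_t+\rho\omega_t$, because $x_t$ is a multiple of $\rho$. Within such a phase, restricting both time and penalty to intervals therefore gives a rectangle.

*The sweep.* If $k\ge1$ and $i$ is the integer nearest to $k\sqrt2$, then
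$$|k\sqrt2-i|=\frac{|2k^2-i^2|}{k\sqrt2+i}\ge\frac1{4k}.$$
So two rounds whose $\omega_t$ lie in a given interval of length $u$ are at least $1/(4u)$ apart. Among $m$ consecutive rounds, there are at most $1+4um$ such rounds.

*The cover.* For $0\le\ell\le d$, cut each phase into maximal *level-$\ell$ segments* on which $\lfloor2^\ell V_t/\rho\rfloor$ is constant. This takes at most $2^\ell D$ cuts in total, and the partitions are nested. On a level-$\ell$ segment $B$, the threshold varies by less than $2^{-\ell}\rho$.

Let $b(B)=\min_Bp_t^\star$. Let $B'$ be the parent of $B$, with the convention $b(B')=0$ at level $0$. Define
$$Q_B=\{t\in B:\ b(B')\le p_t<b(B)\}.$$
For segments of level $d$, also define
$$U_B=\{t\in B:\ b(B)\le p_t<b(B)+2^{-d}\rho\}.$$
The segments $B_0\supseteq\dots\supseteq B_d$ that contain round $t$ satisfy
$$0\le b(B_0)\le\dots\le b(B_d)\le p_t^\star<b(B_d)+2^{-d}\rho.$$
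Hence these rectangles cover every round with $p_t<p_t^\star$.

*The sum.* Every round of $Q_B$ has $p_t<p_t^\star$. The violation on $Q_B$ thus equals $e(Q_B)$, which is at most $8\tau(|Q_B|)$. We now use (1) and (2).

- At level $0$ there are at most $K+D$ rectangles, of total size at most $T$. They contribute $O(G+S)$.
- At level $\ell\ge1$, every parent has a child with $b(B)=b(B')$, whose rectangle is empty. So at most $2^\ell D$ rectangles are nonempty. By the sweep bound with $u=2^{1-\ell}$, their total size is at most $2^\ell D+8\cdot2^{-\ell}T$. They contribute $O(\Lambda2^\ell D+S)=O(S)$.
- The violation on $U_B$ is at most $\sum_{U_B}q_t(p_t)\le\alpha|U_B|+8\tau(|U_B|)=O(\alpha|U_B|+\Lambda)$. There are at most $K+2^dD$ such sets, of total size at most $K+2^dD+4\cdot2^{-d}T$. They contribute $O(G+S)$.

Altogether, $C_T=O(G+(d+1)S)$. ∎

### Proof of Proposition 2

Work on $\mathcal E$. We have $N=\lceil T/n\rceil\le2T/n$ and $R_T^+\le n\sum_k\zeta_k$, so Lemma 3 gives the regret bound.

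Since $J\le\log_2T\le\Lambda$, Lemma 1 gives $K=O(\Lambda T/n+1/\rho)$. The conditions on $n$ and $\rho$ then imply $\Lambda K=O(\alpha T)$. Hence
$$G=O\big(\sqrt{\alpha\Lambda TK}\big)=O\big(\Lambda T\sqrt{\alpha/n}+\sqrt{\alpha\Lambda T/\rho}\big).\tag{3}$$
Lemma 4 completes the proof. ∎

### Proof of Proposition 3

If $\Lambda\varepsilon>1$, always post $1$. Then $R_T^+\le T\le\Lambda\varepsilon T$ and no exercise occurs.

Otherwise use the guarded mechanism with $n=\lceil1/(\alpha\varepsilon^2)\rceil$ and with $\rho$ the power of two in $[\Lambda\varepsilon,2\Lambda\varepsilon)$. These parameters satisfy the conditions of Proposition 2. Guard rounds have no exercise and no violation. The inequality $\sum_{s\le t}y_s\le\alpha t$ follows by induction.

The remaining rounds form a run of Algorithm 1 against an adaptive adversary. Their thresholds are a subsequence of the original ones, so their path length is at most $P$. Extend this run to $T$ rounds by repeating its last curve. This adds no path length and cannot decrease $R_T^+$ or $C_T$. Proposition 2 applies to the extended run.

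Suppose there are $g\ge1$ guard rounds, the last at time $t$. Then $\alpha t<1+\sum_{s<t}y_s$. The $t-g$ earlier unguarded rounds split into at most $K$ intervals of the run, each within a phase. By Lemma 2(ii) and (1),
$$\alpha g<1+\sum_{s<t,\ s\text{ unguarded}}(y_s-\alpha)\le1+6G.\tag{4}$$
Each guard round adds at most $1$ to the regret. Proposition 2, (3) and (4) now give
$$R_T^++\frac{C_T}\alpha=O\left(\Lambda\varepsilon T+\frac{\Lambda P}{\alpha\varepsilon^2}+\Lambda\sqrt{\frac{TP}{\alpha\varepsilon}}\right).$$
The third term is the geometric mean of the first two. In expectation, the exceptional event adds at most $1+1/\alpha$, which the second term absorbs. ∎

### Proof of Proposition 5

Let $\rho$ be the power of two in $[T^{-1/3},2T^{-1/3})$. Replace the condition in step 3 by the following: $x_t>0$, and some time interval $I$ within the current phase has $\hat e(I)<-2\tau(|I|)$. We first analyze the run without the guard, on $\mathcal E$. By continuity, $q_t(p_t^\star)=\alpha$ whenever $p_t^\star>0$.

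*Number of phases.* A decay resets $h_J$ to zero. So every period $I_k$ that ends in a decay also contains an alarm. Take $\zeta_k$ and $v_k$ from Lemma 3 and its proof.

- If all thresholds in $I_k$ are positive, then $\alpha-q_t(p_t)\le\beta_1\zeta_k$ on $I_k$. Consider the interval that caused the decay.
- Otherwise all thresholds in $I_k$ are at most $v_k$, so $q_t(p_t)-\alpha\le\beta_1v_k$ on $I_k$. Consider a rectangle that caused an alarm.

In either case, Lemma 2(i) gives $\sqrt{\alpha m}\le\frac23\tau(m)\le\beta_1(\zeta_k+v_k)m$ for some $1\le m\le|I_k|$. Hence $\zeta_k+v_k\ge\beta_1^{-1}\sqrt{\alpha/|I_k|}$. Summing over $k<N$, and using convexity and Lemma 3, we obtain
$$(N-1)^{3/2}/\sqrt T=O(\rho N+\Lambda P).$$
Thus $N=O(\rho^2T+T^{1/3}(\Lambda P)^{2/3})$. By Lemma 1, $K=\tilde O(T^{1/3}P^{2/3})$.

*Tracking error.* Put $w=2(P/T)^{1/3}\ge\rho$. Cut the phases into maximal segments on which $\lfloor V_t/w\rfloor$ is constant. There are at most $K+P/w=\tilde O(T^{1/3}P^{2/3})$ segments. On each segment $B$, the difference $p_t-p_t^\star$ varies by at most $2w$. So either its absolute value is at most $4w$ throughout, or it has constant sign and absolute value above $2w$.

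In the second case, $\beta_0\sum_B|p_t-p_t^\star|\le|e(B)|\le8\tau(|B|)$. For the negative sign, the last inequality is Lemma 2(ii). For the positive sign we have $x_t>0$, so the new test is active and the same argument applies to $-\hat e$.

By (1) and $P\le T$, it follows that $\sum_t|p_t-p_t^\star|=\tilde O(T^{2/3}P^{1/3})$. This sum bounds both $R_T^+$ and $C_T/\beta_1$. The guard is handled as in Proposition 3, and by (4) it adds regret of the same order. ∎

## Appendix C: Proof of Proposition 4

We construct adversaries from independent fair bits. In each part, fixing the bits suitably gives a deterministic adversary with the stated bound.

**Batches.** Let $q^0,q^1$ be curves with thresholds $0$ and $\Delta$. Suppose that $\mathrm{KL}(\mathrm{Ber}(q^1(p))\,\|\,\mathrm{Ber}(q^0(p)))\le\kappa$ for all $p$. Split time into batches of length $m=\lceil1/(50\kappa)\rceil$, the last possibly shorter. In each batch use $q^\chi$ for a fresh fair bit $\chi$. Then
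$$P_T^\star\le1+50\kappa T\Delta.\tag{5}$$
The history before a batch is independent of its bit. By the chain rule and Pinsker's inequality, the laws of $p_t$ given the current bit $\chi=0$ and given $\chi=1$ are within total variation
$$\sqrt{(m-1)\kappa/2}\le1/10.\tag{6}$$
To find $\kappa$ we use $\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$.

**Part (a).** Let $s=40C_0/T\le\alpha$, $\kappa=2s^2/\alpha$ and $\Delta=\min\{1,(P-1)/(50\kappa T)\}$. Use batches with
$$q^0(p)=\alpha\mathbf 1\{p<\Delta\},\qquad q^1(p)=(\alpha+s)\mathbf 1\{p<\Delta\}.$$
By (5), $P_T^\star\le P$. Let $a_t=\Pr(p_t<\Delta\mid\chi=1)$, where $\chi$ is the current bit.

If we replace $q^0$ by $(\alpha+\eta)\mathbf 1\{p<\Delta\}$ for small $\eta>0$, every realization becomes static, with threshold $\Delta$. The expected violation is then at most $C_0$. The replacement changes the joint law of bits, penalties and outcomes by at most $T\eta$ in total variation. Letting $\eta\to0$ gives $\frac s2\sum_ta_t\le C_0$, that is, $\sum_ta_t\le T/20$.

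By (6), $\Pr(p_t<\Delta)\le a_t+1/20$. Since $E[p_t^\star]=\Delta/2$,
$$E[R_T]\ge\frac9{10}\Delta T-\frac12\Delta T=\frac25\min\Big\{T,\ \frac{\alpha T^2(P-1)}{160000\,C_0^2}\Big\}.$$
The claim follows from $P-1\ge P/2$.

**Part (b).** Let $\Delta=4R_0/T\le1/2$ and $q^0(p)=\alpha\mathbf 1\{p<\Delta\}$. Repeating $q^0$ is a static environment with threshold $0$. In that environment the hypothesis gives
$$\sum_t\Pr(p_t\ge\Delta)\le R_0/\Delta=T/4.\tag{7}$$
We build an adversary that produces exactly the same law of observations.

Let $\lambda=\min\{1/4,\sqrt{P/(2048\alpha R_0)}\}$, and use batches of length $m=\lceil1/(64\alpha\lambda^2)\rceil$. At the start of each batch, draw a fair bit $\chi$ and set $\pi=1/2$. Call a round *live* if $\pi\in[1/4,3/4]$. In a live round, use the curve $\gamma_\chi\mathbf 1\{p<\Delta\}$, where
$$\gamma_1=\alpha+\frac{\lambda\alpha(1-\alpha)}\pi,\qquad \gamma_0=\alpha-\frac{\lambda\alpha(1-\alpha)}{1-\pi}.$$
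Both numbers lie in $[0,1]$. After a live round, update
$$\pi\leftarrow\pi+\lambda(y_t-\alpha)\mathbf 1\{p_t<\Delta\}.$$
In all other rounds, use $q^0$ and leave $\pi$ unchanged.

Direct calculation gives
$$\pi\gamma_1+(1-\pi)\gamma_0=\alpha,\qquad \frac{\pi\gamma_1}\alpha=\pi+\lambda(1-\alpha),\qquad \frac{\pi(1-\gamma_1)}{1-\alpha}=\pi-\lambda\alpha.$$
By induction, $\pi$ is the posterior probability of $\chi=1$ given the mechanism's information, and the observations have the same law as under $q^0$. In particular, (7) still holds.

Within a batch, $\pi$ is a martingale whose increments have variance at most $\alpha\lambda^2$. By Chebyshev's inequality, a given round fails to be live with probability at most $16(m-1)\alpha\lambda^2\le1/4$. So, in expectation, at least $T/2$ rounds are live and have $p_t<\Delta$. Each has conditional expected violation $\pi(\gamma_1-\alpha)\ge\alpha\lambda/2$. Hence $E[C_T]\ge\alpha\lambda T/4$, which is the claimed order.

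It remains to check the path length. In each batch the threshold is $\Delta$ on an initial stretch, possibly empty, and is $0$ afterwards. Therefore
$$P_T^\star-1\le\Delta\Big(1+\frac{2T}m\Big)\le\frac12+512\alpha\lambda^2R_0\le\frac12+\frac P4\le P-1.$$

**Part (c).** Let $\Delta=((P-1)/(400\alpha T))^{1/3}\le1/2$. Use batches with
$$q^0(p)=\alpha(1-p),\qquad q^1(p)=\frac{\alpha(1-p)}{1-\Delta}.$$
These curves have thresholds $0$ and $\Delta$, and they satisfy (R) with the stated constants. Since $0\le q^1-q^0\le2\Delta q^0$, we may take $\kappa=8\alpha\Delta^2$. Then (5) gives $P_T^\star\le P$.

By (6), $|p_t-p_t^\star|\ge\Delta/2$ with probability at least $9/20$. For both curves,
$$|p_t-p_t^\star|\le(p_t-p_t^\star)+\frac2\alpha[q_t(p_t)-\alpha]_+.$$
Summing gives $E[R_T]+2E[C_T]/\alpha\ge\Delta T/5$. Fix bits for which this inequality holds. Then $\max\{E[R_T],E[C_T]/\alpha\}\ge\Delta T/15$. ∎
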